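# A Short Proof of Strong Screening Consistency for Ball Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball correlation screening (BCor-SIS) selects predictors from ultra-high dimensional data without a model or moment conditions. We give a short, self-contained proof of its strong screening consistency, a theorem of Pan, Wang, Xiao and Zhu. Squared Ball correlation is a function of four probabilities, and one binomial tail calculation controls their square roots. The result is an explicit exponential inequality whose constant depends only on the law of the response. For a fixed response law, exact recovery of the active set follows under the original signal and dimension conditions, provided that the rescaled threshold stays away from the ends of its range. Counterexamples show that this proviso cannot be dropped, and that the originally stated false selection bound can fail without the dimension condition.

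**Keywords:** Ball Correlation; Concentration Inequality; Concordance; Variable Screening.

## 1. INTRODUCTION

When predictors greatly outnumber observations, it is common to score each predictor separately and discard those with low scores (Fan and Lv, 2008). Li, Zhong and Zhu (2012) obtained a model-free procedure by using distance correlation as the score. Pan et al. (2019) used Ball correlation, which needs no moments. Their main result, Theorem 1 of that paper, states that the scores concentrate uniformly and that the selected set equals the active set with probability tending to one.

The standard route to such results, exemplified by Li et al. (2012), approximates the numerator and denominator of the score by U-statistics, bounds their additive errors by the method of Hoeffding (1963), and then divides. The division needs denominators bounded away from zero over all predictors. The theorem of Pan et al. (2019) has no such hypothesis, and the hypothesis fails for increasingly rare binary predictors. Related later work does not face this step. Tang et al. (2020) and He, Li and Chen (2024) screen with unnormalized ball statistics, and Rezapour and Maroufy (2026) assume uniform convergence of the scores in their screening theorem.

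Our proof measures errors on the square-root scale, where small predictor denominators cause no trouble. It has three features. i) Its only concentration argument is a binomial calculation using Jensen's and Markov's inequalities. ii) It treats all predictors alike, with no truncation and no separate analysis of small denominators. iii) It uses none of the lemmas of Pan et al. (2019), not even the characterization of independence by Ball correlation.

The ingredients are classical. The six-observation formula for Ball covariance is due to Pan et al. (2020), and products of indicator differences go back to Hoeffding (1948). Our formula for the score has the form of the tie-corrected rank correlation of Kendall (1945). The square-root bound for binomial proportions is due to Okamoto (1959), and the averaging that transfers it to U-statistics is from Hoeffding (1963, Section 5). Our contribution is to combine these with a Lipschitz bound that removes the predictor's denominator. We know of no earlier proof of this kind. The Appendix of Pan et al. (2019) was not available to us, so our comparison is with the standard route described above.

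Section 2 gives the definitions and the theorem. Section 3 records two extensions. Section 4 gives the counterexamples, and Section 5 concludes. The full proof is in the Appendix.

## 2. METHODOLOGIES

### 2.1 A Review of Ball Correlation

Let $X$ and $Y$ take values in separable Banach spaces, with joint law $\theta$ and marginal laws $\mu$ and $\nu$. Let $W_i=(X^{(i)},Y^{(i)})$, $i\ge1$, be independent copies of $(X,Y)$. The first $n$ of them form the sample. For a function $h$ of six observations, write

$$Eh=Eh(W_1,\dots,W_6),\qquad E_nh=n^{-6}\sum_{i_1,\dots,i_6=1}^n h(W_{i_1},\dots,W_{i_6}).$$

Let $\bar B(x_1,x_2)$ be the closed ball with center $x_1$ and radius $\|x_1-x_2\|$. Put $\delta^X_k=I\{X^{(k)}\in\bar B(X^{(1)},X^{(2)})\}$ and

$$\xi^X=(\delta^X_3\delta^X_4+\delta^X_5\delta^X_6-\delta^X_3\delta^X_5-\delta^X_4\delta^X_6)/2,$$

and define $\delta_k^Y$ and $\xi^Y$ in the same way.

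**Definition 1** (Pan et al., 2019). *The squared Ball covariance and its empirical version are*

$$\mathbf{BCov}^2(X,Y)=\iint[\theta-\mu\otimes\nu]^2\big(\bar B(x_1,x_2)\times\bar B(y_1,y_2)\big)\,\theta(dx_1,dy_1)\,\theta(dx_2,dy_2)$$

*and $\mathbf{BCov}_n^2(X,Y)=E_n(\xi^X\xi^Y)$. The squared Ball correlation is*

$$\mathbf{BCor}^2(X,Y)=\frac{\mathbf{BCov}^2(X,Y)}{\sqrt{\mathbf{BCov}^2(X,X)\,\mathbf{BCov}^2(Y,Y)}},$$

*and $\mathbf{BCor}_n^2$ is formed likewise from $\mathbf{BCov}_n^2$. A ratio with zero denominator is set to $0$.*

The kernels factor:

$$f:=2\xi^X=(\delta^X_3-\delta^X_6)(\delta^X_4-\delta^X_5),\qquad g:=2\xi^Y=(\delta^Y_3-\delta^Y_6)(\delta^Y_4-\delta^Y_5).$$

Thus $f$ and $g$ take values in $\{-1,0,1\}$. Define four indicators and the square roots of their means:

$$h_1=I(fg=1),\quad h_2=I(fg=-1),\quad h_3=f^2,\quad h_4=g^2,$$

$$a_k=\sqrt{Eh_k},\qquad \widehat a_k=\sqrt{E_nh_k}.$$

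Since $h_1,h_2\le\min(h_3,h_4)$, the vectors $a$ and $\widehat a$ lie in

$$\mathcal C=\{x\in[0,\infty)^4:\ \max(x_1,x_2)\le\min(x_3,x_4)\}.$$

On $\mathcal C$, put $R(x)=(x_1^2-x_2^2)/(x_3x_4)$, with $0/0=0$. Clearly $|R|\le1$.

**Lemma 1.** *We have $\mathbf{BCor}^2(X,Y)=R(a)$, $\mathbf{BCor}_n^2(X,Y)=R(\widehat a)$ and $a_4^2=4\,\mathbf{BCov}^2(Y,Y)$. Moreover, $a_4>0$ unless $Y$ is almost surely constant.*

**Lemma 2.** *For all $x,y\in\mathcal C$,*

$$x_4\,|R(y)-R(x)|\le6\max_k|y_k-x_k|.$$

Only $x_4$, the coordinate belonging to the response, multiplies the left side. The coordinate $x_3$ belonging to the predictor may be arbitrarily small.

**Lemma 3.** *For every measurable $\{0,1\}$-valued function $h$ of six observations, every $n\ge1$ and every $s>0$,*

$$\mathbb P\big(|\sqrt{E_nh}-\sqrt{Eh}|\ge s\big)\le2\exp(-ns^2/100).$$

### 2.2 The Screening Procedure

Consider a response $Y$ and predictors $X_1,\dots,X_p$, observed on $n$ independent and identically distributed subjects. The inactive set $\mathcal M$ consists of the indices $r$ for which $\mathbb P(B\mid X_r)$ is almost surely constant for every $B\in\sigma(Y)$. Equivalently, $X_r$ is independent of $Y$. The active set $\mathcal A$ is its complement, and $\gamma=|\mathcal A|$.

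Write $\rho_r=\mathbf{BCor}^2(X_r,Y)$ and $\widehat\rho_r=\mathbf{BCor}_n^2(X_r,Y)$. Given a nonrandom threshold $\tau_n$, BCor-SIS returns

$$\widehat{\mathcal A}_n^*=\{r:\widehat\rho_r\ge\tau_n\}.$$

### 2.3 Theoretical Properties

The law of $Y$ is fixed. The number of predictors, their laws and their dependence on $Y$ may all change with $n$. We use the two conditions of Pan et al. (2019), with constants $c>0$ and $0\le\kappa<1/2$:

(C1) $\rho_r\ge2cn^{-\kappa}$ for every $r\in\mathcal A$.

(C2) $\log p=o(n^{1-2\kappa})$.

Set $K=\mathbf{BCov}^2(Y,Y)/900$, or $K=1$ if $Y$ is almost surely constant. By Lemma 1, $K>0$.

**Theorem 1** (Strong screening consistency of BCor-SIS).

*(i) For all $n$, $r$ and $t>0$,*

$$\mathbb P(|\widehat\rho_r-\rho_r|\ge t)\le8\exp(-Knt^2).\tag{1}$$

*In particular, with $c_1=Kc^2$,*

$$\mathbb P\Big(\max_{1\le r\le p}|\widehat\rho_r-\rho_r|\ge cn^{-\kappa}\Big)\le8p\exp(-c_1n^{1-2\kappa}).$$

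*(ii) Assume (C1). For any $\tau_n\in(0,2cn^{-\kappa})$, put $\eta_n=\min(n^\kappa\tau_n,\,2c-n^\kappa\tau_n)>0$. Then*

$$\mathbb P(\mathcal A\subset\widehat{\mathcal A}_n^*)\ge1-8\gamma\exp(-K\eta_n^2n^{1-2\kappa}),$$

$$\mathbb P(\widehat{\mathcal A}_n^*\subset\mathcal A)\ge1-8(p-\gamma)\exp(-K\eta_n^2n^{1-2\kappa}).$$

*(iii) Assume (C1), (C2) and $\eta_n\ge\eta$ for some constant $\eta>0$. With $c_2=K\eta^2/2$, for all large $n$,*

$$\mathbb P(\widehat{\mathcal A}_n^*=\mathcal A)\ge1-\exp(-c_2n^{1-2\kappa}).$$

*Hence this probability tends to one. If the samples are defined on one probability space, then almost surely $\widehat{\mathcal A}_n^*=\mathcal A$ for all large $n$.*

**Remark 1.** This is Theorem 1 of Pan et al. (2019) with explicit constants and without the distributional conditions of their Lemma 1. Two clauses differ from the printed statement, because they are false if read literally.

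- The printed statement allows any $\tau_n\in(0,2cn^{-\kappa})$. Part (ii) covers all these thresholds, and part (iii) covers $\tau_n=\tau n^{-\kappa}$ for every fixed $\tau\in(0,2c)$. Consistency can fail for sequences that approach either endpoint (Example 1).
- The printed false selection bound has the random prefactor $\gamma^*=|\widehat{\mathcal A}_n^*|$. Without (C2), that bound can fail (Example 2). With (C2), part (iii) gives the prefactor $1$. This is at least as strong, since $\gamma^*\ge1$ whenever a false selection occurs.

### 2.4 Tuning Parameter Selection

The choice $\tau_n=cn^{-\kappa}$ maximizes $\eta_n$. Although $c$ and $\kappa$ are unknown in practice, applying part (iii) with this choice gives a conclusion free of the threshold. It is Corollary 1 of Pan et al. (2019).

**Corollary 1.** *For a fixed response law, under (C1) and (C2), with probability tending to one every active predictor has a larger score than every inactive predictor.*

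On that event, keeping the $d\ge\gamma$ highest scores retains all of $\mathcal A$.

## 3. EXTENSIONS

### 3.1 Transformed Variables

For interaction screening, Pan et al. (2019) also score transformed pairs such as $(X_r^2,Y^2)$. Theorem 1(i) applies to these pairs, with $K$ computed from the transformed response. This gives both deviation inequalities in their Theorem 3.

### 3.2 Responses Whose Law Varies

Inequality (1) holds at each sample size. Theorem 1 therefore remains valid when the law of $Y$ varies with $n$, provided that $\mathbf{BCov}^2(Y,Y)$ stays bounded away from zero and $K$ is replaced by its infimum.

This is automatic if $\|Y^{(1)}-Y^{(2)}\|\ne\|Y^{(1)}-Y^{(3)}\|$ almost surely. The five distances from $Y^{(1)}$ are then in uniformly random order. We have $g\ne0$ exactly when $Y^{(2)}$ has the middle rank and the two nearer points include one index from each of $\{3,6\}$ and $\{4,5\}$. Hence $a_4^2=\frac15\cdot\frac46=\frac2{15}$, and $K=1/27000$ for every such response.

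## 4. EXAMPLES

All variables in this section take values in $\{0,1\}$. They are discrete, so they meet the distributional conditions of Pan et al. (2019). A ball $\bar B(x_1,x_2)$ contains both values unless $x_1=x_2$. Therefore

$$\mathbf{BCov}^2(X,Y)=\operatorname{Cov}(X,Y)^2\sum_{x,y}\theta(\{(x,y)\})^2.\tag{2}$$

By identity (3) of the Appendix, $\mathbf{BCov}_n^2$ is $\mathbf{BCov}^2$ of the empirical law, so (2) also applies to samples. We take $\kappa=0$ throughout.

**Example 1: thresholds near an endpoint.** Conditions (C1) and (C2) hold in both of the following models.

(1.a) Let $Y$ and $X_2$ be independent fair coins, and let $X_1=Y$, $p=2$, $c=1/2$ and $\tau_n=n^{-4}$. The sample covariance of $X_2$ and $Y$ is $(nN_{XY}-N_XN_Y)/n^2$, where $N_X$, $N_Y$ and $N_{XY}$ are the sample sums of $X_2$, $Y$ and $X_2Y$. If $n$ is prime and neither sample is constant, the numerator is a nonzero integer. Then (2) gives $\mathbf{BCov}_n^2(X_2,Y)\ge n^{-4}/4$. The denominator of $\widehat\rho_2$ is positive and at most $1/4$, so $\widehat\rho_2\ge\tau_n$. Along the primes, the inactive predictor is selected with probability tending to one.

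(1.b) Let $p=1$, and let $X_1$ and $Y$ be fair coins with correlation $u$. By (2), $\rho_1=u^2(1+u^2)/2$. Take $u=1/2$, $2c=\rho_1$ and $\tau_n=2c-1/n$ for $n\ge7$. All four cell probabilities are positive, and near this law the score is a smooth function of them with nonzero derivative in $u$. By the delta method, $\sqrt n(\widehat\rho_1-\rho_1)$ has a nondegenerate centered normal limit. The active predictor is therefore missed with probability tending to $1/2$.

**Example 2: the prefactor $\gamma^*$.** Let $Y,X_2,X_3,\dots$ be independent fair coins, and let $X_1=Y$, $c=\tau_n=1/2$ and $n\ge3$. A predictor whose sample coincides with a nonconstant response sample has score one. As $p\to\infty$ with $n$ fixed, the probability of a false selection thus tends to $1-2^{1-n}>1/2$.

Let $p=p_n$ be the least dimension at which this probability is at least $1/2$. By minimality, with probability greater than $1/2$ none of $X_2,\dots,X_{p-1}$ is selected, and then $\gamma^*\le2$. So (C1) alone does not bound the false selection probability by $O(\gamma^*e^{-c_2n})$.

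**Example 3: a degenerating response.** Let $X_1=Y$ be Bernoulli with mean $1/n$, where $n\ge2$. Then $\rho_1=1$, but $\widehat\rho_1=0$ with probability at least $(1-1/n)^n\to e^{-1}$. The constant in (1) must therefore depend on the law of the response.

## 5. DISCUSSION

For a Bernoulli predictor with mean $q$, formula (2) gives $\mathbf{BCov}^2(X,X)\le q^2$. An additive error bound of order $n^{-1/2}$ cannot keep the estimate of this denominator away from zero once $q\ll n^{-1/4}$. Inequality (1) is unaffected, because concordance and discordance can occur only when $f\ne0$, so the numerator shrinks together with the denominator. Lemma 2 expresses this cancellation.

We have not optimized the numerical constants, and we do not treat the iterative or censored versions of BCor-SIS.

## APPENDIX

**Proof of Lemma 1.** Given $W_1$ and $W_2$, the product $fg$ is the product of two independent copies of $(\delta_3^X-\delta_6^X)(\delta_3^Y-\delta_6^Y)$. Each has conditional mean

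$$2\operatorname{Cov}(\delta_3^X,\delta_3^Y\mid W_1,W_2)=2[\theta-\mu\otimes\nu]\big(\bar B(X^{(1)},X^{(2)})\times\bar B(Y^{(1)},Y^{(2)})\big).$$

Together with the definition of $\mathbf{BCov}_n^2$, this gives

$$4\,\mathbf{BCov}^2(X,Y)=E(fg),\qquad4\,\mathbf{BCov}_n^2(X,Y)=E_n(fg).\tag{3}$$

Apply (3) also to $(X,X)$ and $(Y,Y)$. Since $fg=h_1-h_2$, $f^2=h_3$ and $g^2=h_4$, the stated identities follow.

If $Y$ is not almost surely constant, its support contains points $y,y'$ at some distance $5d>0$. With positive probability, $Y^{(1)},\dots,Y^{(4)}$ are within $d$ of $y$ and $Y^{(5)},Y^{(6)}$ are within $d$ of $y'$. Given this event, by symmetry, $Y^{(2)}$ is at least as far from $Y^{(1)}$ as both $Y^{(3)}$ and $Y^{(4)}$ with probability at least $1/3$. In that case $g=1$. Hence $a_4>0$. ∎

**Proof of Lemma 2.** On the convex set $\mathcal C$, let $\phi(x)=x_4R(x)=(x_1^2-x_2^2)/x_3$, with $0/0=0$. This function is continuous because $|\phi(x)|\le x_3$. Where $x_3>0$, its partial derivatives in $x_1,x_2,x_3$ are at most $2,2,1$ in absolute value. So $|\phi(y)-\phi(x)|\le5\max_k|y_k-x_k|$. The claim follows from $|R|\le1$ and

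$$x_4\{R(y)-R(x)\}=\phi(y)-\phi(x)+(x_4-y_4)R(y).\qquad∎$$

**Proof of Lemma 3.** The claim is trivial unless $s\le1$ and $ns^2>60$, so assume both. Then $m=\lfloor n/6\rfloor\ge n/7$.

Let $U$ be the average of $h$ over ordered six-tuples of distinct sample indices, and put $x=\sqrt{Eh}$. At most a fraction $15/n$ of all six-tuples repeat an index, so

$$|\sqrt{E_nh}-\sqrt U|\le\sqrt{15/n}<s/2.$$

It suffices to bound the two tails $\{\sqrt U>x+s/2\}$ and $\{\sqrt U<x-s/2\}$. We may assume $x>0$, since otherwise $U=0$ almost surely.

For each permutation of the sample, sum $h$ over the first $m$ disjoint consecutive blocks of six. Each such sum is binomial with parameters $m$ and $x^2$, and the average of the sums over all permutations is $mU$. By Jensen's inequality, for every $z>0$,

$$\mathbb E\,z^{mU}\le\{1+x^2(z-1)\}^m\le\exp\{mx^2(z-1)\}.$$

Let $y=x\pm s/2$, according to the tail. If $y\le0$, that tail is empty. Otherwise take $z=y/x$, so that $z^{mU}\ge z^{my^2}$ on the tail. By Markov's inequality and $\log z\ge1-1/z$, its probability is at most

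$$\exp\{mx^2(z-1)-my^2\log z\}\le\exp\{mx(y-x)-my(y-x)\}=e^{-ms^2/4}.$$

The two tails together have probability at most $2e^{-ns^2/28}\le 2e^{-ns^2/100}$. ∎

**Proof of Theorem 1.** (i) If $Y$ is almost surely constant, then $\rho_r=\widehat\rho_r=0$ almost surely and (1) is trivial. Otherwise, Lemmas 1–3 applied to $(X_r,Y)$ give

$$\mathbb P(|\widehat\rho_r-\rho_r|\ge t)\le\sum_{k=1}^4\mathbb P\Big(|\widehat a_k-a_k|\ge\frac{a_4t}{6}\Big)\le8\exp\Big(-\frac{na_4^2t^2}{3600}\Big)=8e^{-Knt^2}.$$

Summing over $r$ with $t=cn^{-\kappa}$ gives the bound for the maximum.

(ii) For $r\in\mathcal M$ we have $\theta=\mu\otimes\nu$, so $\rho_r=0$. For $r\in\mathcal A$, (C1) gives $\rho_r\ge2cn^{-\kappa}$. In either case, misclassifying $r$ forces $|\widehat\rho_r-\rho_r|\ge\eta_nn^{-\kappa}$. Sum (1) over $\mathcal A$ and over $\mathcal M$, respectively.

(iii) By (ii), $\mathbb P(\widehat{\mathcal A}_n^*\ne\mathcal A)\le8p\exp(-2c_2n^{1-2\kappa})$. By (C2), $8p\le\exp(c_2n^{1-2\kappa})$ for large $n$. The resulting bound is summable because $\kappa<1/2$, and the Borel–Cantelli lemma gives the almost sure statement. ∎
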